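\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Sample Complexity for Recovery of\\ Diffusion Network Structures without Activation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an Independent Cascade network of $p$ nodes when each cascade reveals only its random seeds and the nodes that were eventually activated. Guarantees in this setting were known for trees and cycles. We show that every directed network with bounded total weight into each node, and with edge weights at least $\eps$, can be recovered in polynomial time from $\mathrm{poly}(1/\eps)\log p$ such samples. No correlation decay, incoherence or eigenvalue condition is needed. When the largest weight $\tau$ is below a constant, we determine the minimax sample complexity, which is $\Theta\big((\eps^{-2}+\tau^2\eps^{-3})\log p\big)$. Thus, losing the activation times costs only a constant factor precisely when $\tau=\mathcal{O}(\sqrt\eps)$. For undirected networks the sample complexity is $\Theta(\eps^{-2}\log p)$, with no restriction on $\tau$. The algorithms apply in discrete and continuous time, with arbitrary unknown transmission functions.
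\end{abstract}

\section{Introduction}
Diseases, products and ideas spread over networks that are seldom observed directly. The network inference problem asks for the edges of such a network, given records of past cascades \cite{gomez10}. Nearly all of its theory assumes that the records contain exact activation times. Often they do not. One knows who was exposed at the start and who was affected in the end, but not when, or in which order.

Park and Honorio \cite{park16} proved that $\Omega(k\log p)$ timed cascades are necessary for graphs with at most $k$ parents per node, and asked for a statistically optimal algorithm in continuous time. Here we ask how many cascades are needed when there are no times at all. The difficulty is feedback. An active neighbor of a node may be either a cause or a consequence of its activation, and the likelihood no longer splits into one regression per node.

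\textbf{Basic diffusion model. }
A network on $\{1,\dots,p\}$ is a nonnegative matrix $w$ with zero diagonal. Its edges are the pairs $(u,v)$ with $w_{uv}>0$. Each edge is \emph{live} independently with probability $1-e^{-w_{uv}}$, and each node joins the seed set $S$ independently with probability $q$. The active set $A$ consists of the nodes reachable from $S$ along live edges. With a unit delay on every live edge, this is the discrete-time Independent Cascade model \cite{kempe03}. With random finite delays, it is a continuous-time model. The delays do not affect $A$. A \emph{sample} is the pair $(S,A)$.

\textbf{Related works. }
With times, Netrapalli and Sanghavi \cite{netrapalli12} obtained $\mathcal{O}(k^2\log p)$ samples under correlation decay. Daneshmand et al.\ \cite{daneshmand14} obtained $\mathcal{O}(k^3\log p)$ under incoherence, and Pouget-Abadie and Horel \cite{pouget15} obtained $\mathcal{O}(k\log p)$ under a restricted eigenvalue condition. These three bounds hide a dependence on the smallest weight $\eps$. Abrahao et al.\ \cite{abrahao13} treated bounded-degree graphs with exponential delays. Zhang et al.\ \cite[Theorem 2]{zhang21} use only the first step of each discrete-time cascade. On all networks considered below, their method needs $\mathcal{O}(\eps^{-2}\log p)$ timed cascades.

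Our observation model is the passive model of Amin et al.\ \cite{amin14}. They recovered undirected trees and cycles by ranking the \emph{lifts}, that is, the effects of seeding one node on the activation of another. They also gave a graph on which this fails. Supeesun and Fakcharoenphol \cite{supeesun17} let the learner choose the seeds, and recovered certain graphs of large girth, as well as graphs of degree $k$ from $\eps^{-\mathcal{O}(k)}p\log p$ queries. Hoffmann and Caramanis \cite{hoffmann19} recovered the undirected skeleton of a bounded-degree graph from the final sets of single-source cascades, a setting that requires $\Omega(p)$ samples. Narasimhan et al.\ \cite{narasimhan15} showed that polynomially many pairs $(S,A)$ suffice to learn influence functions, but their efficient algorithms use times.

Several of our tools have relatives elsewhere. The reweighting in Lemma~\ref{lem:tilt} is a one-node version of Ball's Wald identity for epidemics \cite{ball86}. We use it as in multiplicative instrumental variable models \cite{mullahy97} and interaction screening \cite{vuffray16}. Recovering direct effects by inverting total effects is standard for linear cyclic models \cite{hyttinen12}. Lemma~\ref{lem:extra} adapts the extrapolation behind lossy population recovery \cite{moitra13,polyanskiy17}. The use of multiplicative weights in Section~\ref{sec:undirected} follows Klivans and Meka \cite{klivans17}.

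In this paper we fix $q$ and a bound $W$ on the total weight into a node. Cycles, unbounded out-degrees and supercritical cascades are all allowed. For edge weights in $[\eps,\tau]$ we prove the following, and every upper bound is attained in polynomial time.
\begin{itemize}
\item For directed networks with $\tau$ below a constant $\tau_0(q,W)$, the sample complexity is $\Theta((\eps^{-2}+\tau^2\eps^{-3})\log p)$ (Theorems~\ref{thm:weak} and~\ref{thm:lower}). With discrete times it is $\Theta(\eps^{-2}\log p)$, so the times are worth a factor of order $1+\tau^2/\eps$.
\item For directed networks with any $\tau$, $\mathrm{poly}(1/\eps)\log p$ samples suffice (Theorem~\ref{thm:general}).
\item For undirected networks with any $\tau$, the sample complexity is $\Theta(\eps^{-2}\log p)$ (Theorem~\ref{thm:undirected}).
\end{itemize}
To our knowledge, these are the first recovery guarantees for general graphs in the passive model of \cite{amin14}. For weights of order $1/k$, the scaling used in \cite{park16}, they give an algorithm that is optimal in continuous time even against learners who see the times (Corollary~\ref{cor:k}).

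\section{Ensemble of Diffusion Networks Observed without Times}
\subsection{The hypothesis class}
Fix $q\in(0,1/2]$ and $W\ge1$. Let $0<\eps\le1$ and $\eps\le\tau\le W$. The learner knows these four numbers.
\begin{condition}[Bounded incoming weight]\label{cond}
For every node $v$ we have $\sum_u w_{uv}\le W$, and every nonzero weight lies in $[\eps,\tau]$.
\end{condition}
We write $\F(\eps,\tau)$ for the class of these networks. Some bound on the incoming weight is unavoidable: a node with $W$ parents of unit weight stays inactive with probability $e^{-\Omega(qW)}$, so a further parent is almost never noticed.

The letters $C,c,c_1,\dots$ denote positive constants that depend only on $q$ and $W$. The values of $C$ and $c$ may change between occurrences. For a failure probability $\rho\le1/2$ and a batch size $n$, put
\[
\ell=\log(p/\rho),\qquad \lambda=\sqrt{\ell/n}.
\]
We write $\Eh$ for an average over a fresh batch. ``With high probability'' (w.h.p.) means with failure probability at most $(\rho/p)^K$, where $K$ can be any constant at the expense of the other constants. Union bounds over polynomially many events are left implicit. We identify sets with their indicator vectors, and write $d(B)=\sum_{x\in B}d_x$. The norm $\|\cdot\|_{1\to1}$ of a matrix is the largest $\ell_1$ norm of a column. Running time counts operations on real numbers.

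Let $H_x$ be the set of \emph{ancestors} of $x$, that is, the nodes with a live path to $x$, including $x$. Then $x\notin A$ if and only if $H_x\cap S=\emptyset$. Hence
\begin{equation}\label{eq:tail}
\E\big[|H_x|^j\,\one[x\notin A]\big]\le\max_{i\ge1} i^j(1-q)^i,\qquad \PP(x\notin A)\ge\pi_0:=e^{-W}/2 .
\end{equation}
The maximum is at most $1/q$ for $j=1$, and at most $C$ for $j\le4$.

Adding $u$ to the seeds activates the further set $N_u=\{x\notin A: u\in H_x\}$. For a function $f$ of the seeds and the live edges, let $f^{+u}$ be its value after this addition. Put $\xi_u=(S_u-q)/q$. Conditioning on everything except $S_u$ gives
\begin{equation}\label{eq:add}
\E[\xi_uf]=\E[f^{+u}-f].
\end{equation}

\subsection{Reweighting and screening}
We recover the parents of each node $v$ separately. Let $\beta=(w_{uv})_{u\ne v}$ be the vector of its incoming weights. A prime, as in $\PP'$ and $\E'$, refers to the network with $v$ deleted. For a candidate vector $b$, define
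\[
\delta=b-\beta,\qquad Z_b=\frac{\one[v\notin A]\,e^{b(A)}}{1-q}.
\]
\begin{lemma}\label{lem:tilt}
For every function $f$, we have $\E[Z_bf(S,A)]=\E'[e^{\delta(A)}f(S,A)]$.
\end{lemma}
\begin{proof}
Let $(S',A')$ be the sample in the network without $v$. Node $v$ stays inactive if and only if it is not a seed and no edge from $A'$ to $v$ is live. Given $(S',A')$, this has probability $(1-q)e^{-\beta(A')}$. When it happens, $(S,A)=(S',A')$.
\end{proof}
In particular $\E[Z_\beta\xi_u]=0$ for $u\ne v$. Our task is to solve equations of this kind stably. We first reduce their dimension by means of the lifts. By Eq~\eqref{eq:add}, these are
\[
M_{uv}:=\E[\xi_uA_v]=\PP(v\in N_u)=\E\big[\one[u\in H_v](1-q)^{|H_v|}\big].
\]
By Eq~\eqref{eq:tail}, each column of $M$ sums to at most $1/q$, and $M_{vv}=\PP(v\notin A)\ge\pi_0$.

\begin{lemma}\label{lem:screen}
From $C\eps^{-2}\ell$ samples one can find w.h.p.\ a set $T\not\ni v$ that contains all parents of $v$ and has size $m\le C/\eps$.
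\end{lemma}
\begin{proof}
Suppose that $(u,v)$ is the only live edge into $\{u,v\}$ and that neither node is a seed. Then $v\in N_u$. Therefore $M_{uv}\ge\pi_0^2(e^{w_{uv}}-1)\ge\pi_0^2\eps$ for each parent $u$. By Hoeffding's inequality, we can estimate all lifts within $\pi_0^2\eps/4$. Keep the nodes $u\neq v$ whose estimate is at least $\pi_0^2\eps/2$. Each of them has $M_{uv}\ge\pi_0^2\eps/4$, so there are at most $4/(q\pi_0^2\eps)$.
\end{proof}
From now on we condition on such a set $T$, and assume $m\ge1$. The vectors $b,\beta,\delta,\xi$ are indexed by $T$, and weight vectors are zero outside $T$. It suffices to find $b$ with $\|b-\beta\|_\infty<\eps/2$, since thresholding then gives the parents.

\begin{lemma}\label{lem:conc}
Let $h$ be a function of one sample, or of a pair of independent samples, with $|h|\le C$. Let $\xi$ refer to the first sample. For $a\in\mathbb{R}^T$ and $t>0$, with probability at least $1-2e^{-t}$,
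\[
\big|(\Eh-\E)[h\langle a,\xi\rangle]\big|\le C\|a\|_2\Big(\|h\|_{L^4}\sqrt{t/n}+t/n\Big).
\]
\end{lemma}
\begin{proof}
The $\xi_u$ are independent, centered and bounded, so $\|\langle a,\xi\rangle\|_{L^{2j}}\le C\sqrt j\,\|a\|_2$. For $j\ge2$, the Cauchy--Schwarz inequality gives
\[
\E|h\langle a,\xi\rangle|^j\le C^j\,\E\big[h^2|\langle a,\xi\rangle|^j\big]\le j!\,(C\|a\|_2)^j\|h\|_{L^4}^2 .
\]
The claim is now Bernstein's inequality \cite[Theorem 2.10]{blm13}.
\end{proof}

\section{Ensemble of Directed Networks with Weak Edges}
In this section single edges are weak, although their total weight $W$ may be large. The algorithm inverts the matrix of lifts to get a rough estimate, and then refines it by Newton's method.

\subsection{Inverting the lifts}
\begin{lemma}\label{lem:linear}
Let $w\in\F(\eps,\tau)$ and $\Pi=\mathrm{diag}(M_{vv})$. Then $M_{uv}\le\tau/q$ for $u\ne v$, and
\begin{equation}\label{eq:linear}
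\|M-\Pi-Mw\Pi\|_{1\to1}\le C\tau .
\end{equation}
If $\tau\le c$, then $\|(M_{TT})^{-1}\|_{1\to1}\le C$ for every set of nodes $T$.
\end{lemma}
\begin{proof}
For a set $B$ and a node $y\notin B$, say that $B$ \emph{touches} $y$ if, in the network without $B$, node $y$ is inactive and one of its ancestors receives a live edge from $B$. By Eq~\eqref{eq:tail} and a union bound,
\begin{equation}\label{eq:touch}
\PP(B\text{ touches }y)\le\tau|B|/q .
\end{equation}
Consider the last exit of a live path from $B$. It shows that $B$ touches $y$ whenever $y\in N_u$ for some $u\in B$, and also whenever deleting $B$ changes the status of $y$. The case $B=\{u\}$ gives the first claim.

We prove Eq~\eqref{eq:linear} for column $v$. For $u\ne v$, Lemma~\ref{lem:tilt} with $b=0$ and Eq~\eqref{eq:add} give
\begin{equation}\label{eq:Muv}
M_{uv}=(1-q)\,\E'\big[e^{-\beta(A)}\big(1-e^{-\beta(N_u)}\big)\big].
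\end{equation}
In the network without $v$, let $\mathcal{E}_{x,B}=\{H_x=B,\ B\cap S=\emptyset\}$. The event $\{x\in N_u\}$ is the disjoint union of these events over $B\ni u$. The event $\mathcal{E}_{x,B}$ depends only on the seeds in $B$ and the edges ending in $B$. On this event, $A$ is the active set of the network with $B$ also deleted.

We replace $1-e^{-\beta(N_u)}$ by $\beta(N_u)$ in Eq~\eqref{eq:Muv}. For $u\in B$, Eq~\eqref{eq:touch} gives $\E'[\beta(N_u)\mid\mathcal{E}_{x,B}]\le\tau|B|+W\tau|B|/q$. So the total error is at most
\[
\sum_u\E'[\beta(N_u)^2]\le C\tau\sum_x\beta_x\sum_B\PP'(\mathcal{E}_{x,B})|B|^2\le C\tau .
\]
After the replacement, Eq~\eqref{eq:Muv} becomes $\sum_x\beta_x\sum_{B\ni u}\PP'(\mathcal{E}_{x,B})\,\pi_B$, where $\pi_B$ is the probability that $v$ is inactive in the original network without $B$. By Eq~\eqref{eq:touch}, $|\pi_B-M_{vv}|\le\tau|B|/q$. Using Eq~\eqref{eq:tail} again,
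\[
\sum_{u\ne v}\Big|M_{uv}-M_{vv}\sum_xM'_{ux}\beta_x\Big|\le C\tau .
\]
It remains to compare column $x$ of $M$ with that of $M'$, where $M'_{vx}:=0$. They are the expectations of the vectors $(1-q)^{|H_x|}H_x$ and $(1-q)^{|H'_x|}H'_x$, where $H'_x\subseteq H_x$ is the ancestor set without $v$. Given $H_x'$, the two sets differ with probability at most $\tau|H'_x|$. Both vectors have $\ell_1$ norm at most $\max_{i\ge|H_x'|}i(1-q)^i\le C/|H'_x|$. So the columns are within $C\tau$ in $\ell_1$, and Eq~\eqref{eq:linear} follows.

For the last claim, let $Q=w\Pi$, and write $M(I-Q)=\Pi+O$ with $\|O\|_{1\to1}\le C\tau$. Let $s$ be the row vector of column sums of $M$. Its entries lie in $[\pi_0,1/q]$. For small $\tau$ we have, entrywise,
\[
sQ\le s-\pi_0/2\le(1-q\pi_0/2)\,s .
\]
As $Q\ge0$, the series $G=\sum_{j\ge0}Q^j$ converges and $\|G\|_{1\to1}\le C$. For $x,y\in T$, let $F_{xy}$ be the total $Q$-weight of the walks of positive length from $x$ to $y$ with no interior node in $T$. Cutting walks at their visits to $T$ gives $G_{TT}=\sum_{j\ge0} F^j$. Thus $(G_{TT})^{-1}=I-F$, and its norm is at most $C$ because $0\le F\le G_{TT}$. Finally $M_{TT}=\Pi_{TT}G_{TT}+(OG)_{TT}$, and the second term has norm at most $C\tau$.
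\end{proof}

\subsection{Upper Bounds with Newton's method}
Let $(S,A)$ and $(\tilde S,\tilde A)$ be independent samples. For $b$ with $\|\delta\|_1\le2W$, define the following vector and matrix, indexed by $T$:
\[
\gamma=\E[Z_b\tilde Z_b\,\xi],\qquad J=\E\big[Z_b\tilde Z_b\,\xi\,(A-\tilde A)^{\top}\big].
\]
A \emph{Newton step} estimates $\gamma$ and $J$ from two separate batches of $n$ pairs, and returns $b^+=b-\hat J^{-1}\hat\gamma$. With $R=J\delta-\gamma$, the new error is
\begin{equation}\label{eq:newton}
\delta^+=\hat J^{-1}\big[(\hat J-J)\delta+R+(\gamma-\hat\gamma)\big].
\end{equation}
With the optimal number of samples, $\|\delta\|_1$ may remain of constant order. We therefore also track the smaller seminorm
\[
\|d\|_*=\big(\E'\langle d,A-\tilde A\rangle^4\big)^{1/4}\le\|d\|_1 .
\]
The next two lemmas hold for every $\tau$.

\begin{lemma}\label{lem:rem}
If $\|\delta\|_1\le2W$, then
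\[
\|R\|_2\le C\|\delta\|_*^2,\qquad \|R\|_1\le C\|\delta\|_1\|\delta\|_*,\qquad \|J-M'_{TT}\|_{1\to1}\le C\|\delta\|_1 .
\]
Moreover, there is a number $y\in[c,C]$ such that for all $a,d\in\mathbb{R}^T$,
\begin{equation}\label{eq:bilinear}
|a^\top(J-yM'_{TT})d|\le C\|a\|_2\|d\|_*\|\delta\|_* .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta=\delta(A)-\delta(\tilde A)$ and $Y=e^{\delta(A)+\delta(\tilde A)}$. By Lemma~\ref{lem:tilt}, $R=\E'[\xi Y(\Delta-1)]$. The variable $Ye^{-\Delta}=e^{2\delta(\tilde A)}$ is independent of the centered vector $\xi$. Hence
\[
R=\E'\big[\xi\,e^{2\delta(\tilde A)}\phi(\Delta)\big],\qquad \phi(t)=1+(t-1)e^t,\qquad \phi'(t)=te^t .
\]
We have $|\phi(\Delta)|\le C\Delta^2$ and $\E'\langle a,\xi\rangle^2\le\|a\|_2^2/q$. The first bound follows by Cauchy--Schwarz. For the second, Eq~\eqref{eq:add} and the mean value theorem give
\[
|R_u|\le C\sum_x|\delta_x|\,\E'\big[\one[x\in N_u]\,(|\Delta|+|\Delta^{+u}|)\big].
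\]
For each $x$, Eq~\eqref{eq:tail} and Cauchy--Schwarz yield
\[
\sum_u\E'\big[\one[x\in N_u]\,|\Delta|\big]\le\E'\big[|H_x|\one[x\notin A]\,|\Delta|\big]\le C\|\delta\|_* .
\]
Adding the seed $u$ maps the event $\{x\in N_u\}$ bijectively onto $\{H_x\cap S=\{u\}\}$, and multiplies probabilities by $q/(1-q)$. The latter events are disjoint for distinct $u$. So $\sum_u\E'[\one[x\in N_u]|\Delta^{+u}|]\le\E'|\Delta|/q$, which proves the second bound.

For any number $y$ we have $J-yM'_{TT}=\E'[\xi\,(Y-y)(A-\tilde A)^\top]$. Take $y=1$. Since $|Y-1|\le C\|\delta\|_1$ and $|Y^{+u}-Y|\le C\sum_{z\in N_u}|\delta_z|$, Eq~\eqref{eq:add} gives
\[
|J_{ux}-M'_{ux}|\le C\|\delta\|_1M'_{ux}+C\sum_z|\delta_z|M'_{uz}.
\]
Summing over $u$ proves the third bound. Finally take $y=e^{2\E'\delta(A)}$. By Jensen's inequality $\|\delta(A)-\E'\delta(A)\|_{L^4}\le\|\delta\|_*$, so $\|Y-y\|_{L^4}\le C\|\delta\|_*$. H\"older's inequality gives Eq~\eqref{eq:bilinear}.
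\end{proof}

Note that $(\hat J-J)\delta=(\Eh-\E)[h\xi]$ with $h=Z_b\tilde Z_b\Delta$. Since $Z_b^4\le CZ_\beta$, Lemma~\ref{lem:tilt} gives
\begin{equation}\label{eq:h}
\|h\|_{L^4}\le C\|\delta\|_* .
\end{equation}
We now show that one step turns accuracy in the seminorm into accuracy in every coordinate.

\begin{lemma}\label{lem:last}
Suppose that $\|\delta\|_1\le2W$, $\|\delta\|_*^2\le C\lambda$ and $m\lambda\le1$. Then w.h.p.\ all entries of $\hat J-J$ are at most $C\lambda$ in absolute value, and, if $\hat J$ is invertible,
\[
\|\delta^+\|_\infty\le C\,\Gamma\lambda ,
\]
where $\Gamma$ is the largest $\ell_2$ norm of a row of $\hat J^{-1}$.
\end{lemma}
\begin{proof}
The first claim is Hoeffding's inequality. By Lemma~\ref{lem:conc} for each coordinate and Eq~\eqref{eq:h}, we have $\|(\hat J-J)\delta\|_2\le C\sqrt m(\lambda^{3/2}+\lambda^2)\le C\lambda$. By Lemma~\ref{lem:rem}, $\|R\|_2\le C\lambda$. A row $a$ of $\hat J^{-1}$ is independent of $\hat\gamma$, so Lemma~\ref{lem:conc} gives $|\langle a,\gamma-\hat\gamma\rangle|\le C\Gamma\lambda$. Now use Eq~\eqref{eq:newton}.
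\end{proof}

To reach the hypothesis of Lemma~\ref{lem:last}, we show that Newton steps contract the seminorm.

\begin{lemma}\label{lem:contract}
There are constants $c_1,c_2$ with the following property, and $c_1$ can be taken as small as desired. Suppose that $\tau\le c$, $\|\delta\|_1\le c_1$ and $\kappa:=\sqrt{m(m+\ell)/n}\le c_2$. Then w.h.p.
\[
\|\hat J^{-1}\|_{1\to1}\le C,\qquad \min_u\hat J_{uu}\ge\pi_0/2,\qquad\|\delta^+\|_1\le c_1,\qquad \|\delta^+\|_*\le\tfrac12\|\delta\|_*+C\lambda\sqrt m .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:conc} to all $2^m$ sign vectors $a$, with $t=C(m+\ell)$. It shows that $\hat\gamma-\gamma$ and each column of $\hat J-J$ have $\ell_1$ norm at most $C\kappa$. With Eq~\eqref{eq:h} and $m+\ell\le2m\ell$, it also gives
\[
\|(\hat J-J)\delta\|_1\le C\kappa\|\delta\|_*+C\kappa^2/\sqrt m\le C\kappa\|\delta\|_*+C\lambda\sqrt m .
\]
By Lemma~\ref{lem:rem}, $\|\hat J-M'_{TT}\|_{1\to1}\le C(c_1+\kappa)$. Lemma~\ref{lem:linear}, applied to the network without $v$, now gives the first claim, and $M'_{uu}\ge\pi_0$ gives the second. Put $\zeta=\gamma-\hat\gamma$. From Eq~\eqref{eq:newton} and Lemma~\ref{lem:rem},
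\[
\|\delta^+\|_1\le C(\kappa+c_1^2),\qquad \|\delta^+\|_*\le C(\kappa+c_1)\|\delta\|_*+C\lambda\sqrt m+\|\hat J^{-1}\zeta\|_* .
\]
We choose $c_1$ small, and then $c_2$ small relative to $c_1$. It remains to bound the last term.

Condition on $\hat J$. We have $\langle\hat J^{-1}\zeta,A-\tilde A\rangle=\langle a,\zeta\rangle$ with $a=(\hat J^{-1})^\top(A-\tilde A)$. The first claim gives $\|a\|_\infty\le C$, and hence $\|a\|_2\le C\sqrt m$, for every value of $(A,\tilde A)$. For $j\ge4$, Jensen's inequality and integration of the tail bound in Lemma~\ref{lem:conc} give
\[
\E_\zeta\|\hat J^{-1}\zeta\|_*^j\le\E'\,\E_\zeta|\langle a,\zeta\rangle|^j\le\Big(C\sqrt m\big(\sqrt{j/n}+j/n\big)\Big)^j .
\]
Markov's inequality with $j=C\ell$ shows that $\|\hat J^{-1}\zeta\|_*\le C\lambda\sqrt m$ w.h.p.
\end{proof}

\begin{theorem}\label{thm:weak}
There is $\tau_0=\tau_0(q,W)\in(0,1]$ such that for $\tau\le\tau_0$, a polynomial-time algorithm recovers the edge set of any network in $\F(\eps,\tau)$, with probability at least $1-\rho$, from
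\[
C\Big(\frac1{\eps^2}+\frac{\tau^2}{\eps^3}\Big)\log\frac p\rho
\]
samples $(S,A)$.
\end{theorem}
\begin{proof}
Let $n$ be a large constant times $(\eps^{-2}+\tau^2\eps^{-3})\ell$. Then $\sigma:=1/(m\lambda)$ exceeds any desired constant. After screening, the algorithm has three stages. They use $\mathcal{O}(n)$ samples in total, and the same samples serve all nodes $v$.

\emph{Start.} Put $b=(\hat M_{TT})^{-1}\hat M_{Tv}/\hat M_{vv}$. By Eq~\eqref{eq:linear}, $\|M_{Tv}-M_{vv}M_{TT}\beta\|_1\le C\tau$. All lifts are estimated within $C\lambda$, and $(M_{TT})^{-1}$ is bounded by Lemma~\ref{lem:linear}. Hence $\|\delta\|_1\le C(\tau+m\lambda)\le c_1$, if $\tau_0$ is small.

\emph{Refinement.} Let $L=\lceil\log_2(1/\lambda)\rceil$. For $i=L-1,\dots,1,0$, make a Newton step with batch size $n_i=\lceil n/L+2^{-i}n\rceil$. We apply Lemma~\ref{lem:contract} to this step with $\ell+i$ in place of $\ell$, so that the failure probabilities form a geometric series. Since $1/\lambda=m\sigma$ and $m\le p$, we have $L\le C\min(m,\ell)\log\sigma$. Therefore
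\[
\frac{m(m+\ell+i)}{n_i}\le\frac{(m+\ell+L)L}{m\ell\sigma^2}\le\frac{C\log^2\sigma}{\sigma^2}\le c_2^2 ,
\]
so the lemma applies at every step. At the end $\|\delta\|_1\le c_1$, and
\[
\|\delta\|_*\le2^{-L}c_1+C\lambda\sqrt m\sum_{i\ge0}2^{-i}\sqrt{(1+i)2^i}\le C\lambda\sqrt m\le C\sqrt\lambda .
\]

\emph{Last step.} Make one more Newton step, with batch size $n$. Write $\hat J=D+O$, where $D$ is the diagonal part. By Eq~\eqref{eq:bilinear} and Lemmas~\ref{lem:linear} and~\ref{lem:last}, the entries of $O$ are at most $C(\tau+\lambda\sqrt m)$ in absolute value. By Lemma~\ref{lem:contract}, the same holds for $O\hat J^{-1}$, and $D^{-1}$ is bounded. Since $\hat J^{-1}=D^{-1}-D^{-1}O\hat J^{-1}$, we get
\[
\Gamma\le C(1+\tau\sqrt m+m\lambda)\le C(1+\tau/\sqrt\eps).
\]
Lemma~\ref{lem:last} gives $\|\delta^+\|_\infty\le C(1+\tau/\sqrt\eps)\lambda<\eps/2$.
\end{proof}

\subsection{Lower Bounds with Fano's inequality}
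As in \cite{park16}, we combine a bound on the Kullback--Leibler divergence with Fano's inequality \cite{cover06}.

\begin{lemma}\label{lem:fano}
Let $\eps\le1/100$ and $p\ge\eps^{-2}$. Take two networks with different edge sets on the same $r\le3/\eps$ nodes, whose observations satisfy $\KL(P_0\|P_1)\le D$. Then any learner with at most $(\log p)/(12D)$ observations errs with probability at least $1/2$ on some $p$-node network made of disjoint copies of the two networks and isolated nodes.
\end{lemma}
\begin{proof}
Use $N=\lfloor p/r\rfloor\ge\max(16,p^{1/3})$ copies. One copy, chosen uniformly, is network $0$, and the others are network $1$. Compare each hypothesis with the law in which all copies are network $1$. This bounds the mutual information between the choice and $n$ observations by $nD$. The error probability is at least $1-(nD+\log2)/\log N\ge1/2$.
\end{proof}

The first bound below is elementary. The second rests on the fact that, without times, a direct edge can be imitated by many paths of length two.

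\begin{theorem}\label{thm:lower}
Let $\eps\le1/100$, $\eps\le\tau\le1$ and $p\ge\eps^{-2}$. Any learner errs with probability at least $1/2$ on some network in $\F(\eps,\tau)$ in each of the following cases.
\begin{enumerate}
\item[(a)] It sees at most $c\,\eps^{-2}\log p$ cascades with all activation times, where seeds are active at time zero and the delays are independent with any fixed common law.
\item[(b)] It sees at most $c\,(\eps^{-2}+\tau^2\eps^{-3})\log p$ samples $(S,A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In network $1$, node $v$ has $k=\lfloor1/\eps\rfloor$ parents of weight $\eps$, and there are no other edges. Network $0$ lacks the edge from one parent $u$. Let $\theta=1-e^{-\eps}$, and let $s\sim\mathrm{Bin}(k-1,q)$ count the seeds among the other parents. In both networks, the times are the same randomized function of $S$ and of the number $j$ of live edges from seeds to $v$. If $u\notin S$, the two laws of $j$ agree. Otherwise they are $\mathrm{Bin}(s,\theta)$ and $\mathrm{Bin}(s+1,\theta)$. By Jensen's inequality, their divergence is
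\[
\E_j\log\frac{s+1-j}{(s+1)(1-\theta)}\le\log\Big(1+\frac{e^\eps-1}{s+1}\Big).
\]
As $\E[1/(s+1)]\le1/(qk)$, Lemma~\ref{lem:fano} applies with $D=C\eps^2$.

(b) By (a), we may assume $\tau\ge40\eps$ and prove only the term $\tau^2\eps^{-3}$. Let
\[
k=\lfloor1/(5\eps)\rfloor,\qquad\theta=1-e^{-\tau},\qquad \eta=\frac{\eps}{k(1-q)\theta}\le\frac{40\eps^2}\tau\le\eps .
\]
The nodes are $u,v,y_1,\dots,y_k,z_1,\dots,z_k$. Both networks have the edges $(u,y_i)$, of weight $\tau$. In network $0$, all edges $(y_i,v)$ and $(z_i,v)$ have weight $2\eps$. In network $1$ they have weights $2\eps-\eta$ and $2\eps+\eta$ respectively, and there is a further edge $(u,v)$ of weight $\eps$. Both networks satisfy Condition~\ref{cond}.

The seeds and the statuses of all nodes except $v$ have the same joint law in the two networks. Given these, a non-seed $v$ is active in network $j$ with probability $\PP(\mathrm{Poi}(h_j)>0)$, where $h_j$ is the total weight of its active parents. We have
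\[
h_1-h_0=\eps A_u-\eta\sum_iA_{y_i}+\eta\sum_iA_{z_i}.
\]
Given $A_u$, the summands are independent, with $\E[A_{y_i}\mid A_u]=q+(1-q)\theta A_u$ and $\E[A_{z_i}\mid A_u]=q$. By the choice of $\eta$, the difference has conditional mean zero. Hence $\E(h_1-h_0)^2\le k\eta^2/2\le C\eps^3/\tau^2$.

Next, $\KL(\mathrm{Poi}(h_0)\|\mathrm{Poi}(h_1))\le(h_1-h_0)^2/h_1$, read as zero if $h_1=0$. This is always at most $1$, because $|h_1-h_0|\le h_1\le1$. Except with probability $e^{-qk/8}\le C\eps^3$, at least $qk/2$ of the $z_i$ are seeds, and then $h_1\ge q/10$. So Lemma~\ref{lem:fano} applies with $D=C\eps^3/\tau^2$.
\end{proof}

\section{Ensemble of Directed Networks with Arbitrary Weights}
When edges are strong, Lemma~\ref{lem:linear} no longer controls the inverse of the lifts. We use instead the joint effects of a bounded number of seeds.

\subsection{Extrapolation in the seeds}
For $B\subseteq T$, let $U_B=\one[B\cap A=\emptyset]$. Every function of $A\cap T$ has a unique expansion $f=\sum_Bf_BU_B$. We write $f_x$ for $f_{\{x\}}$, and $\|f\|=\sum_B|f_B|$. Since $U_BU_{B'}=U_{B\cup B'}$, we have $\|fg\|\le\|f\|\|g\|$. With $\xi_I=\prod_{u\in I}\xi_u$, define
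\[
\mathcal{N}_r(f)=\sum_{I\subseteq T,\ 1\le|I|\le r}\big|\E'[\xi_If]\big| .
\]
This seminorm vanishes on constants. The important point in the next lemma is that $r$ does not depend on $m$.

\begin{lemma}\label{lem:extra}
For every $\eta>0$ there are $r$ and $C_\eta$, depending only on $\eta,q,W$, such that every $f$ satisfies
\[
\mathcal{N}_r(f)\le C_\eta\|f\|,\qquad \sum_{x\in T}|f_x|\le C_\eta\,\mathcal{N}_r(f)+\eta\|f-f_\emptyset\| .
\]
\end{lemma}
\begin{proof}
Let $H_B=\bigcup_{x\in B}H_x$, so that $U_B=\one[H_B\cap S=\emptyset]$. Averaging over the seeds gives
\begin{equation}\label{eq:joint}
\E'[\xi_IU_B]=(-1)^{|I|}\,\E'\big[\one[I\subseteq H_B](1-q)^{|H_B|}\big].
\end{equation}
Hence $\mathcal{N}_r(U_B)\le\max_j(j+1)^r(1-q)^j$, which proves the first inequality for any fixed $r$.

We next construct a polynomial $P$ of degree less than $r$ with
\begin{equation}\label{eq:poly}
P(1)=1,\qquad j(1-q)^j|P(j)|\le\eta\pi_0\quad\text{for all integers }j\ge2 .
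\end{equation}
Let $a=1+q/2$ and $t(z)=(1-az)/(1-z/a)$. Then $t(0)=1$, $t(1/a)=0$, and $|t|=a$ on the unit circle. Let $P(j)$ be the sum of the first $r$ terms of the Taylor series of $t(z)^{j-1}$ about zero, evaluated at $z=1/a$. The expansion $t^{j-1}=\sum_i\binom{j-1}i(t-1)^i$ shows that $P(j)=\sum_{i<r}\alpha_i\binom{j-1}{i}$, with $\alpha_0=1$ and coefficients that do not depend on $j$. For $j\ge2$ the full series sums to zero, and by Cauchy's estimate its coefficients are at most $a^{j-1}$ in absolute value. So $|P(j)|\le a^{j-r}/(a-1)$. Since $a(1-q)<1$, Eq~\eqref{eq:poly} holds for large $r$.

For $x\in T$, Eq~\eqref{eq:joint} gives
\[
\sum_{x\in I\subseteq T,\ |I|\le r}(-1)^{|I|}\alpha_{|I|-1}\E'[\xi_If]
=\sum_{B\ne\emptyset}f_B\,\E'\big[\one[x\in H_B](1-q)^{|H_B|}P(|H_B\cap T|)\big].
\]
On the right, outcomes with $|H_B\cap T|=1$ contribute only for $B=\{x\}$. They contribute $f_x$ times a factor of at least $(1-q)\PP'(H_x=\{x\})\ge\pi_0$. By Eq~\eqref{eq:poly}, the absolute contributions of all other outcomes, summed over $x\in T$, are at most $\eta\pi_0\|f-f_\emptyset\|$. The absolute values of the left sides sum to at most $r\max_i|\alpha_i|\,\mathcal{N}_r(f)$. Dividing by $\pi_0$ completes the proof.
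\end{proof}

\subsection{Upper Bounds with linear programming}
The equations $\E[Z_b\xi_I]=0$ are nonlinear in $b$. We solve them by a sequence of linear programs, each of which halves the error.

\begin{theorem}\label{thm:general}
An algorithm recovers the edge set of any network in $\F(\eps,W)$, with probability at least $1-\rho$, from $C\eps^{-C}\log(p/\rho)$ samples $(S,A)$. For fixed $q$ and $W$, it runs in time polynomial in $p$, $1/\eps$ and $\log(1/\rho)$.
\end{theorem}
\begin{proof}
Take $r$ from Lemma~\ref{lem:extra} with $\eta=e^{-3W}/8$. Let $d$ be a constant to be chosen below. Suppose that we have $b$ and a number $D\in[\eps/2,W]$ with $\|\delta\|_1\le D$. Initially $b=0$ and $D=W$. On a fresh batch, solve the linear program
\[
\text{minimize}\sum_{I\subseteq T,\ 1\le|I|\le r}\big|\Eh[Z_b\,\xi_I\,g]\big|\quad\text{over}\quad g=1+\sum_{1\le|B|\le d}g_BU_B\quad\text{with}\quad\|g-1\|\le e^WD .
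\]
Its size is polynomial in $m$. Let $\Psi=\exp(-\sum_x\delta_xU_{\{x\}})=e^{\delta(A)-\delta(T)}$. By the exponential series, $\|\Psi\|\le e^W$ and $\|\Psi-1\|\le e^WD$. By Lemma~\ref{lem:tilt}, the objective with $\E$ in place of $\Eh$ equals $e^{\delta(T)}\mathcal{N}_r(\Psi g)$. W.h.p.\ each average $\Eh[Z_b\xi_IU_B]$ is within $C\lambda$ of its mean. The two objectives then differ by at most $Cm^r\lambda$ on the whole feasible set.

Let $g^*$ be the exponential series of $1/\Psi$, truncated at degree $d$. It is feasible, and $\|\Psi g^*-1\|\le e^{2W}DW^d/d!$. So for a minimizer $g$, the function $f=\Psi g$ satisfies
\[
\mathcal{N}_r(f)\le C_\eta e^{2W}\frac{W^d}{d!}D+Cm^r\lambda,\qquad f_\emptyset=1,\qquad\|f-1\|\le2e^{2W}D .
\]
Choose $d$ with $C_\eta^2e^{3W}W^d/d!\le1/8$. Lemma~\ref{lem:extra} then gives
\[
e^W\sum_x|f_x|\le D/8+D/4+Cm^r\lambda\le D/2 ,
\]
provided that $\lambda\le c\,\eps^{r+1}$.

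Evaluating $f$ at $A\cap T=T\setminus\{x\}$ gives $1+f_x=e^{-\delta_x}(1+g_x)$. Thus the computable number $e^{-b_x}(1+g_x)$ equals $e^{-\beta_x}(1+f_x)$. Clip it to $[e^{-W},1]$, and let $b_x^+$ be minus the logarithm of the result. Then $|b_x^+-\beta_x|\le e^W|f_x|$, so $\|b^+-\beta\|_1\le D/2$.

After $\lfloor\log_2(W/\eps)\rfloor+2$ rounds, the error is below $\eps/2$. Dividing $\rho$ among the rounds, we use at most $C\eps^{-2r-3}\ell$ samples in all.
\end{proof}

The activation probabilities $1-\theta_0^{1/k}$ of \cite{park16} correspond to weights of order $1/k$. For this scaling we obtain the optimal order on all directed graphs.

\begin{corollary}[At most $k$ parents]\label{cor:k}
Consider all directed networks with at most $k$ parents per node and weights in $[1/k,W/k]$, in discrete or continuous time. They can be recovered in polynomial time from $\mathcal{O}(k^2\log(p/\rho))$ samples $(S,A)$. For $k\ge100$, $p\ge k^2$ and any common delay law, $\Omega(k^2\log p)$ cascades are necessary even when all activation times are observed.
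\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:weak} if $W/k\le\tau_0$. Otherwise $k\le C$, and we use Theorem~\ref{thm:general}. The networks in the proof of Theorem~\ref{thm:lower}(a), with $\eps=1/k$, belong to the class.
\end{proof}

\section{Ensemble of Undirected Networks}\label{sec:undirected}
Lastly, let $w$ be symmetric. A cascade needs to test each pair of nodes in at most one direction. So the law of $(S,A)$ is unchanged if both directions of an edge share one coin, and we use this representation in the next lemma. The set $H_u$ is then the live component of $u$. We have $N_u=H_u$ if $u\notin A$, and $N_u=\emptyset$ otherwise. Eqs~\eqref{eq:tail} and~\eqref{eq:add} remain valid.

\subsection{Monotonicity of the moment equations}
\begin{lemma}\label{lem:mono}
Let $w\in\F(\eps,W)$ be symmetric. For all $b\ge0$ with $\|b\|_1\le W$, and all $d\in\mathbb{R}^T$,
\[
\langle\delta,\E[Z_b\xi]\rangle\ge c\|\delta\|_2^2,\qquad d^\top M'_{TT}d\ge\pi_0\|d\|_2^2,\qquad\|d\|_*\le C\|d\|_2 .
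\]
\end{lemma}
\begin{proof}
Let $B$ range over the live components without seeds. By Lemma~\ref{lem:tilt} and Eq~\eqref{eq:add},
\[
\langle\delta,\E[Z_b\xi]\rangle=\E'\Big[e^{\delta(A)}\sum_B\delta(B)\big(e^{\delta(B)}-1\big)\Big],\qquad d^\top M'_{TT}d=\E'\sum_Bd(B)^2 .
\]
All terms are nonnegative. Each singleton is such a component with probability at least $\pi_0$. Keeping only the singletons proves the first two claims.

Making an edge $\{x,y\}$ live replaces $A$ by $A$, $A\cup N_x$ or $A\cup N_y$. So for every function $f$ of $A$, the Efron--Stein inequality \cite[Theorem 3.1]{blm13}, applied to the seeds and the edge coins, gives
\[
\mathrm{Var}'(f)\le(1+W)\sum_y\E'(f^{+y}-f)^2 .
\]
Let $X=d(A)-\E'd(A)$ and $V=\sum_yd(N_y)^2$. By Cauchy--Schwarz in each component, $V\le\sum_xd_x^2|H_x|^2\one[x\notin A]$. Hence $\|V\|_{L^2}\le C\|d\|_2^2$ by Eq~\eqref{eq:tail}. The choice $f=X$ gives $\E'X^2\le C\|d\|_2^2$. The choice $f=X^2$ then gives
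\[
\E'X^4\le C\|d\|_2^4+C\,\E'[X^2V+V^2]\le C\|d\|_2^4+C\|d\|_2^2\,(\E'X^4)^{1/2}.
\]
Therefore $\|d\|_*\le2\|X\|_{L^4}\le C\|d\|_2$.
\end{proof}

\subsection{Matching Upper and Lower Bounds}
\begin{theorem}\label{thm:undirected}
A polynomial-time algorithm recovers the edge set of any symmetric network in $\F(\eps,W)$, with probability at least $1-\rho$, from $C\eps^{-2}\log(p/\rho)$ samples $(S,A)$. If $\eps\le1/100$ and $p\ge\eps^{-2}$, then any learner with at most $c\,\eps^{-2}\log p$ samples errs with probability at least $1/2$ on some such network.
\end{theorem}
\begin{proof}
Let $n$ be a large constant times $\eps^{-2}\ell$, so that $m\lambda$ is small. We keep a probability vector $x_t$ on $T\cup\{0\}$, initially uniform. Let $b_t$ be $W$ times its restriction to $T$. From sample $t$, form $g_t=Z_{b_t}\xi$, set $g_{t,0}=0$, and update $x_{t+1,u}\propto x_{t,u}e^{-\lambda g_{t,u}}$. Let $x^*$ be the probability vector that corresponds to $\beta$, and let $\Phi_t=\KL(x^*\|x_t)$. Then
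\[
e^{\Phi_{t+1}-\Phi_t}=\sum_ux_{t,u}\exp\big(-\lambda g_{t,u}+\lambda\langle x^*,g_t\rangle\big).
\]
The entries of $g_t$ are bounded. By Lemma~\ref{lem:mono}, the expectation of the right side given the past is at most $1-c\lambda\|b_t-\beta\|_2^2+C\lambda^2$. Since $\Phi_1\le\log p$ and $\Phi_{n+1}\ge0$, it follows that
\[
\E\exp\Big(c\lambda\sum_{t\le n}\|b_t-\beta\|_2^2\Big)\le p\,e^{C\lambda^2n}\le e^{C\ell}.
\]
By Markov's inequality and convexity, the average $b$ of the $b_t$ satisfies $\|\delta\|_2^2\le C\lambda$ w.h.p. Hence $\|\delta\|_*^2\le C\lambda$.

Make one Newton step from $b$. By Eq~\eqref{eq:bilinear} and Lemmas~\ref{lem:last} and~\ref{lem:mono}, the spectral norm of $\hat J-yM'_{TT}$ is at most $C(\sqrt\lambda+m\lambda)$. The smallest eigenvalue of the symmetric matrix $M'_{TT}$ is at least $\pi_0$. So $\Gamma\le C$, and Lemma~\ref{lem:last} gives $\|\delta^+\|_\infty\le C\lambda<\eps/2$.

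For the lower bound, let network $0$ consist of two stars, each with $k=\lfloor1/\eps\rfloor-1$ leaves and weights $\eps$. Network $1$ also joins the two centers with weight $\eps$. Given $S$ and the statuses of the centers, the leaves have the same law in both networks. Given $S$, the two laws of the statuses of the centers satisfy $Q_1=e^{-\eps}Q_0+(1-e^{-\eps})Q$ for some law $Q$. So $\KL(Q_0\|Q_1)\le\eps$ always. Except with probability $2e^{-qk/8}\le C\eps$, each star has at least $qk/2$ seeds among its leaves. In that case each pair of statuses compatible with $S$ has probability at least $c$ under $Q_0$, and
\[
\KL(Q_0\|Q_1)\le\sum(Q_0-Q_1)^2/Q_1\le C\eps^2 .
\]
Lemma~\ref{lem:fano} applies with $D=C\eps^2$.
\end{proof}

\section{Conclusion}
Seeds and final outcomes determine any diffusion network of bounded incoming weight, in polynomial time and from a number of cascades that is logarithmic in its size. For directed networks with weights below a constant, the optimal number has order $(\eps^{-2}+\tau^2\eps^{-3})\log p$. Activation times therefore begin to matter when the largest weight exceeds the square root of the smallest. For undirected networks, the optimal order is $\eps^{-2}\log p$ for every $\tau$.

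One gap remains. For directed networks with weights above $\tau_0$, our lower bound has order $\eps^{-3}\log p$, while the exponent in our upper bound depends on $q$ and $W$. We do not know whether the exponent $3$ is attainable there. We have also not determined the best dependence on $q$ and $W$, and our methods require the seeds to be observed.

\end{document}
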